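# Two-stage Adaptive Testing of Indirect Effects through Groups of Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect effect through a group of $d$ correlated mediators is the inner product of two coefficient vectors. It can vanish when neither vector does, so large-scale methods that rely on one null path do not apply. For Gaussian summary statistics, we screen on the null maximum likelihood estimate of a nuisance parameter and compute the testing p-value conditionally on that estimate, treating it as the truth. We prove that this p-value is conditionally valid at every null parameter if and only if $d\ge3$. Smaller groups can be padded with simulated noise. For $J$ independent groups, any adaptive rule based on the screening statistics, followed by a weighted step-up procedure, then controls the false discovery rate without approximation, sign errors included. When $d=o(\log J)$, a default rule attains the minimax discovery boundary in a polynomially sparse model. For Gaussian linear regression with independent groups, unknown covariances and one common outcome, we bound the excess false discovery rate. The bound vanishes if $d+\log J$ grows more slowly than the cube root of the residual sample size and each null group explains a sufficiently small share of the outcome.

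**Keywords:** False discovery rate; Mediation testing; Conditional inference; Screening; Bessel functions.

## 1. Introduction

High-throughput mediation studies ask which of many molecular features transmit the effect of an exposure to an outcome. Nearby features, such as methylation sites in one genomic region, are often correlated and have no known causal order. The total effect transmitted through such a group remains a meaningful target (VanderWeele and Vansteelandt, 2014).

Let $A$ be the exposure, $Y$ the outcome, $\mathbf X$ the baseline confounders including an intercept, and $M_j\in\mathbb R^{d_j}$ the $j$-th of $J$ groups. Consider

$$
M_j=\delta_jA+\delta_{X,j}\mathbf X+\epsilon_{M,j},\qquad
Y=\beta_AA+\beta_X^\top\mathbf X+\sum_{j=1}^J\beta_j^\top M_j+\epsilon_Y, \tag{1}
$$

where $\epsilon_{M,j}\sim N(0,\Sigma_j)$ and $\epsilon_Y\sim N(0,\sigma^2)$ are mutually independent and nondegenerate. Under the usual no-confounding assumptions, the indirect effect through group $j$ is $\delta_j^\top\beta_j$. We test

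$$
H_{0j}:\ \delta_j^\top\beta_j=0\qquad\text{vs}\qquad H_{1j}:\ \delta_j^\top\beta_j\ne0 .
$$

When $d_j=1$, the null says that one of two paths is absent. The large-scale literature is built on this fact. Dai et al. (2022), Liu et al. (2022) and Liu and Lin (2026) estimate the resulting mixture null or its type I error. Bogomolov and Heller (2018), Djordjilović et al. (2022), Wang et al. (2022) and Deng et al. (2023) filter or mask the path p-values, and obtain finite-sample guarantees for several such procedures.

When $d_j\ge2$, both paths can be present under the null. Take two correlated mediators with $\delta_j=(1,0)^\top$ and $\beta_j=(0,1)^\top$. No effect is transmitted, yet a one-at-a-time analysis finds both paths for the first mediator. The null is a quadratic cone, singular at the origin. For a single group, Hao and Song (2023) develop a likelihood ratio test and He et al. (2024) an adaptive bootstrap. Bei and Navjeevan (2026) study inference near such singularities, and He (2026) tests the smaller null that an entire path vector vanishes. To our knowledge, none of these tests has been shown to remain valid after adaptive screening on the same data.

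Our starting point is the proposal of Xu and Chan (2026) to separate the data on each hypothesis into a screening p-value and an independent testing p-value. Any adaptive screen can then precede a standard procedure for controlling the false discovery rate (FDR). They establish the required independence for single mediators, in the limit where $J$ is fixed and every false path has p-value tending to zero. That limit excludes moderate effects, and they leave finite-sample behavior open. In their simulations with correlated blocks, they also have to replace the joint outcome coefficients by marginal ones when defining true discoveries.

We carry out their program for the indirect effect itself, uniformly over all effect sizes. The screening statistic is an estimate of the nuisance parameter. Our main result is that, for Gaussian summary statistics and conditionally on this estimate, *the least favorable null parameter is the estimate itself*. This holds exactly when the group has at least three mediators. The reason is that a variance function defined by Bessel functions is concave in those dimensions.

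Conditioning on a statistic that measures a nuisance parameter is an established idea. See Moreira (2003) and Guggenberger et al. (2019) for weak instruments, and Barber and Janson (2022) for approximate inference given a perturbed likelihood estimate. Independent filtering is studied by Bourgon et al. (2010). The new ingredient here is an exact inequality that replaces both sufficiency and independence.

Section 2 constructs the statistics and establishes FDR control. Section 3 determines the gain from screening, and Section 4 returns to model (1) with estimated covariances and a common outcome. Section 5 discusses limitations. Proofs are in the Supplementary Material. Throughout, $C$ and $c_0$ denote positive universal constants, and $C$ may change between appearances.

## 2. Methods

In large samples, the estimates of $\delta_j$ and $\beta_j$ are independent, with covariances proportional to $\Sigma_j$ and $\Sigma_j^{-1}$. Multiplying them by $\Sigma_j^{-1/2}$ and $\Sigma_j^{1/2}$ standardizes both and preserves the inner product. We therefore begin with the summary model

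$$
Z_j=(Z_{1j},Z_{2j})\sim N(\theta_j,I_{2d_j})\ \text{ independently},\qquad H_{0j}:\ \theta_{1j}^\top\theta_{2j}=0. \tag{2}
$$

Suppress $j$ and put

$$
r_\pm=\frac{\|Z_1\pm Z_2\|}{\sqrt2},\qquad \mu_\pm=\frac{\|\theta_1\pm\theta_2\|}{\sqrt2},\qquad R^2=r_+^2+r_-^2,\qquad D=\frac{r_+-r_-}{\sqrt2}.
$$

Since $\mu_+^2-\mu_-^2=2\theta_1^\top\theta_2$, the null states that $\mu_+$ and $\mu_-$ have a common value $\mu$. The distance from $Z$ to the null cone is $|D|$, so $D^2$ is the likelihood ratio statistic.

Let $\nu=d/2-1$, let $I_\nu$ be the modified Bessel function, and define

$$
g(x)=\Gamma(d/2)(2/x)^\nu I_\nu(x),\qquad B(x)=\frac{xg'(x)}{g(x)}=\frac{xI_{\nu+1}(x)}{I_\nu(x)},
$$

with $g(0)=1$. The radii $r_\pm$ are independent with densities $f_{\mu_\pm}$, where $f_\mu(r)\propto r^{d-1}e^{-(r^2+\mu^2)/2}g(\mu r)$. Let $\hat\mu$ maximize $f_\mu(r_+)f_\mu(r_-)$. It is zero if $R^2\le2d$, and otherwise it is the unique positive solution of

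$$
B(\hat\mu r_+)+B(\hat\mu r_-)=2\hat\mu^2 .
$$

The screening statistic $T$ and testing statistic $W$ are

$$
(T,W)=
\begin{cases}
\left(\hat\mu^2,\ \dfrac{B(\hat\mu r_+)-B(\hat\mu r_-)}{2\hat\mu^2}\right), & R^2>2d,\\[3mm]
\left(\dfrac{R^2}2-d,\ \dfrac{r_+^2-r_-^2}{R^2}\right), & R^2\le2d .
\end{cases}
$$

Thus $T$ measures overall signal strength, and $W\in(-1,1)$ has the sign of $Z_1^\top Z_2$.

Let $q_T$ be the conditional density of $W$ given $T$ under the null with $\mu=\hat\mu$. For $T\le0$, it is proportional to $(1-w^2)^{d/2-1}$. For $T>0$, with $x_\pm=B^{-1}\{T(1\pm w)\}$,

$$
q_T(w)\propto (x_+x_-)^{d-1}g(x_+)g(x_-)\,e^{-(x_+^2+x_-^2)/(2T)}\,
\frac{4T-x_+B'(x_+)-x_-B'(x_-)}{B'(x_+)B'(x_-)} . \tag{3}
$$

The testing p-value is the one-dimensional integral

$$
p=\int_{|w|\ge|W|}q_T(w)\,dw .
$$

**Theorem 1 (Conditional validity).** *Let $Z\sim N(\theta,I_{2d})$.*

*(a) The inequality $\mathbb P_\theta(p\le u\mid T)\le u$ holds almost surely, for every null $\theta$ and every $u\in[0,1]$, if and only if $d\ge3$.*

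*For $d\ge3$, the following also hold.*

*(b) If $\theta_1^\top\theta_2\le0$, then $\mathbb P_\theta(p\le u,\ W>0\mid T)\le u/2$. The same holds with both signs reversed.*

*(c) For every observation, $p\le Ce^{-D^2/2}$.*

*(d) Let $U$ be standard uniform and independent of $T$. For every null $\theta$, the total variation distance between the laws of $(T,p)$ and $(T,U)$ is at most $C/(d+\|\theta\|^2)$.*

Part (a) covers the global null, partial nulls of any strength, and cancellation. Given $T$, equality holds at $\mu=\hat\mu$, so the calibration cannot be tightened. Part (d) is a uniform counterpart of the asymptotic independence in Xu and Chan (2026), and shows that conservativeness disappears over the whole null as $d$ grows. In contrast, $D$ tends to $N(0,1/2)$ at the origin as $d\to\infty$, so the $\chi^2_1$ calibration of the likelihood ratio stays conservative there.

Let $p_j^*$ be the upper-tail probability of $T_j$ under $\theta_j=0$. This is an exact screening p-value for the global null.

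> **Algorithm 1. Two-stage procedure for groups.**
>
> **Input:** FDR level $\alpha$ and statistics $(T_j,W_j,p_j)$, $j=1,\dots,J$.
>
> **Stage 1 (Screening).** Using only $T_1,\dots,T_J$, choose weights $\omega_j\ge0$ with $\sum_j\omega_j\le1$. Discard groups of weight zero.
>
> **Stage 2 (Selection).** Let $K$ be the largest integer $k\ge0$ such that at least $k$ retained groups have $p_j\le\alpha\omega_jk$. Reject the retained groups with $p_j\le\alpha\omega_jK$, and report the sign of $W_j$ for each.

Stage 2 is the weighted Benjamini–Hochberg (BH) procedure (Genovese et al., 2006). Equal weights on the groups passing a data-adaptive threshold for $p_j^*$ give the usual screen. Our default needs no threshold. It ranks the $p_j^*$ from smallest to largest and sets

$$
\omega_j=\frac1{H_J\,\mathrm{rank}_j},\qquad H_J=\sum_{i=1}^J\frac1i . \tag{4}
$$

**Theorem 2 (FDR control).** *Assume model (2) with every $d_j\ge3$. For all parameter values and every measurable Stage 1 rule, Algorithm 1 has FDR at most $\alpha$, even when wrong signs count as false discoveries. Moreover, given $T_1,\dots,T_J$, the $p_j$ are independent and the null ones are super-uniform. Any Stage 2 procedure valid for such p-values therefore retains its guarantee.*

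The last statement covers Bonferroni's method and the adaptive procedure of Storey et al. (2004); see Blanchard and Roquain (2009).

**Remark 3.** A group with $d_j<3$ can be enlarged to dimension three by appending independent standard normal coordinates to $Z_{1j}$ and $Z_{2j}$, or simulated noise mediators in (1). The indirect effect is unchanged, and our results apply to the resulting randomized procedure.

## 3. Power

Consider model (2) as $J\to\infty$, with a common dimension $d\ge3$ satisfying $d=o(\log J)$. Let $\Delta_j=|\mu_{+,j}-\mu_{-,j}|/\sqrt2$ be the distance from $\theta_j$ to the null cone. Fix $0\le\kappa\le\gamma<1$ and $a_0\ge2a_1>0$. The restriction on $a_0$ loses nothing, because $\|\theta_j\|^2\ge2\Delta_j^2$.

Let $\mathcal C_J$ consist of the configurations in which:

- exactly $k=\lceil J^\kappa\rceil$ groups are nonnull, each with $\|\theta_j\|^2\ge2a_0\log J$ and $\Delta_j^2\ge2a_1\log J$;
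- at most $m=\lceil J^\gamma\rceil$ null groups have $\theta_j\ne0$, and these are otherwise arbitrary.

Power is the expected fraction of nonnull groups rejected. Fix $\alpha\in(0,1)$.

**Theorem 4 (Discovery boundary).** *In this setting, the following hold.*

*(a) If $a_0>1-\kappa$ and $a_1>\gamma-\kappa$, Algorithm 1 with weights (4) has power tending to one uniformly over $\mathcal C_J$.*

*(b) If $a_0<1-\kappa$ or $a_1<\gamma-\kappa$, every procedure with FDR at most $\alpha$ throughout $\mathcal C_J$ has minimum power at most $\alpha+o(1)$ over $\mathcal C_J$.*

*(c) If $a_1<1-\kappa$, the conclusion of (b) holds for unweighted BH applied to any $J$ p-values, each computed from its own $Z_j$ and valid on the whole null cone.*

A signal must therefore be separated from the origin at the multiplicity of all groups, but from the cone only at the multiplicity of the nonzero nulls. The default procedure attains this boundary without knowing any of the exponents. If $\gamma-\kappa\le(1-\kappa)/2$, it succeeds whenever $a_1>(1-\kappa)/2$, whereas unscreened BH needs $a_1\ge1-\kappa$. Since $\Delta_j^2$ is proportional to sample size, screening halves the sample size required in this regime.

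## 4. Regression with a Common Outcome

Suppose we observe $n$ independent subjects from (1), with a fixed full-rank design $(A,\mathbf X)$. Let $N$ be the residual degrees of freedom after fitting that design. Let $\mathbf a$ be the residual of $A$ on $\mathbf X$ and $\mathbf y$ the residual of $Y$ on $(A,\mathbf X)$, each scaled to unit length.

Write $\mathbf M_j$ for the $n\times d_j$ data matrix of group $j$. Let $\hat\Sigma_j$ be its residual covariance matrix after regression on $(A,\mathbf X,Y)$, with divisor $N-1$. Set

$$
Z_{1j}=\hat\Sigma_j^{-1/2}\mathbf M_j^\top\mathbf a,\qquad Z_{2j}=\hat\Sigma_j^{-1/2}\mathbf M_j^\top\mathbf y. \tag{5}
$$

For a single mediator these are the usual two $t$-statistics. They use one group at a time, so $J$ may far exceed $n$. They are neither Gaussian nor independent across groups.

**Theorem 5 (FDR control in the regression model).** *Assume (1) with $3\le d_j\le d$. Put*

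$$
\rho^2=\max_{j:\,H_{0j}\text{ true}}\frac{\beta_j^\top\Sigma_j\beta_j}{\sigma^2+\beta_j^\top\Sigma_j\beta_j},\qquad
\ell=d+\log(NJ),\qquad \eta=\ell\left(\rho+\sqrt{\ell/N}\right).
$$

*If $\eta\le c_0$, Algorithm 1 applied to (5), with any measurable Stage 1 rule, satisfies*

$$
\mathrm{FDR}\le\alpha e^{C\eta}+C/N .
$$

Here FDR has its usual meaning, without sign errors. The exposure effects, the within-group correlations and the nonnull groups are unrestricted. The excess over $\alpha$ vanishes when $d+\log J=o(N^{1/3})$ and $\rho\ell\to0$. In that range, the condition on $\rho$ allows null groups with outcome effects at the detection scale $\sqrt{\ell/N}$.

## 5. Discussion

Adaptive screening on the same data does not require an independent testing statistic. It is enough that the fitted null be conditionally least favorable. For Gaussian statistics of an indirect effect, this happens precisely in dimension three and higher. The negative half of Theorem 1(a) concerns this particular p-value and does not rule out other constructions for smaller groups.

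Several restrictions remain. Mediator errors must be independent across groups, and Theorem 5 uses their normality. Theorem 4 concerns the summary model, gives first-order boundaries only, and does not cover $d$ comparable to $\log J$. We have not optimized the constants or studied the procedure numerically. The argument requires only concavity of a variance function, so it may extend to comparisons of parameters in other families with a similar structure.

# Supplementary Material

## S1. A Concave Variance Function

Let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. We use the classical facts that $g(x)=\prod_i(1+x^2/z_i^2)$, that $\sum_iz_i^{-2}=1/(2d)$, and that $z_1>\nu$ for $\nu>0$ (Watson, 1944, Chapter 15). In particular, $z_1>d/6$ for $d\ge3$.

Put $\pi_i=x^2/(x^2+z_i^2)$, $v(x)=xB'(x)$ and $\iota(x)=2B(x)-v(x)$. Then

$$
B=2\sum_i\pi_i,\qquad v=4\sum_i\pi_i(1-\pi_i),\qquad \iota=4\sum_i\pi_i^2 .
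$$

These formulas have the following consequences.

- $B$ increases from $0$ to $\infty$, while $B(x)/x^2$ decreases from $1/d$ to $0$. This justifies the description of $\hat\mu$ in Section 2.
- $B'(x)/x$ is decreasing, and $0<v<2B$.
- $\iota$ is increasing, and $\iota(2x)\le16\iota(x)$.

The Bessel equation $g''+(d-1)g'/x=g$ gives

$$
x^2=v+(d-2)B+B^2 . \tag{S1}
$$

Define $V=v\circ B^{-1}$, with $V(0)=0$. Up to scaling, this is the variance function of the exponential family with cumulant function $s\mapsto\log g(e^s)$.

**Lemma S1.** *For $d\ge3$:*

*(i) $B'<1$, $B''>0$, and $B\le v\le B+(d-1)/2$;*

*(ii) $-C/(d+b)\le V''(b)<0$ for all $b>0$.*

Sign arguments based on (S1) are standard for Bessel ratios (Segura, 2021), and we claim no novelty for (i).

*Proof.* A dot denotes $x\,d/dx$, so $\dot B=v$. Differentiating (S1) gives

$$
\dot v=2x^2-(d-2+2B)v,\qquad G:=x^2B''=\dot v-v=2x^2-(d-1+2B)v .
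$$

Near zero, $B=x^2/d+O(x^4)$, so $B'<1$ and $G>0$ there.

We first show $B'<1$. For $d=3$, $B=x\coth x-1$, and
$$1-B'=\{x-(1-e^{-2x})/2\}/\sinh^2x>0.$$
For $d>3$, suppose there is a first point with $B'=1$. There $v=x$ and $G\ge0$. But (S1) gives
$$(2B+d-2)^2=(2x-1)^2+(d-1)(d-3),$$
so $G=x\{2x-1-(2B+d-2)\}<0$, a contradiction.

Next, $\dot G=4x^2-(d-1+2B)\dot v-2v^2$. At a zero of $G$, this equals $2x^2\{1-(B')^2\}>0$. Thus $G$ has no first zero, and $B''>0$. Convexity and $B(0)=0$ give $v\ge B$. Substituting (S1) into $G>0$ gives
$$v<B+\frac{(d-1)B}{2B+d-3}\le B+\frac{d-1}2,$$
which completes (i).

For (ii), put $h=\dot v/v$ and $y=x^2/v$. Then $V'(B)=h$ and $V''(B)=\dot h/v$. Also $h>1$, because $G>0$. From $h=2y-(d-2)-2B$ and $\dot y=y(2-h)$, we obtain

$$
\dot h=2y(2-h)-2v,\qquad \ddot h=2y(2-h)^2-2y\dot h-2vh .
$$

At any zero of $\dot h$, therefore, $\ddot h=4v(1-h)<0$.

Let $\langle\cdot\rangle$ denote averaging over $i$ with weights proportional to $\pi_i(1-\pi_i)$. Since $\dot\pi_i=2\pi_i(1-\pi_i)$, we have $h=2-4\langle\pi\rangle$. This is an analytic function of $x^2$ near zero with negative linear coefficient, so $\dot h<0$ there. A first zero of $\dot h$ would require $\ddot h\ge0$. Hence $\dot h<0$ everywhere, and $V''<0$.

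Finally, differentiating the series for $v$ twice and using Jensen's inequality,

$$
\dot h=4\langle1-6\pi+6\pi^2\rangle-4\langle1-2\pi\rangle^2\ge-8\langle\pi(1-\pi)\rangle .
$$

With $b=B(x)\le v$, this gives $|V''(b)|\le8\min(1/4,\,x^2/z_1^2)/b$. For $b\ge d$, the bound is at most $2/b$. For $b\le d$, (S1) gives $x^2\le2db$, so it is at most $16d/z_1^2\le C/d$. ∎

## S2. Proof of Theorem 1

**Conditional densities.** On $\{T>0\}$, write $t=\hat\mu$, $b_\pm=t^2(1\pm w)$ and $x_\pm=B^{-1}(b_\pm)$. The map $(t,w)\mapsto(r_+,r_-)=(x_+,x_-)/t$ is a smooth bijection from $(0,\infty)\times(-1,1)$ onto $\{r_\pm>0,\ R^2>2d\}$. Its derivatives are

$$
\partial_wr_\pm=\pm\frac t{B'(x_\pm)},\qquad \partial_tr_\pm=\frac{\iota(x_\pm)}{t^2B'(x_\pm)} .
$$

The absolute Jacobian is thus $\{\iota(x_+)+\iota(x_-)\}/\{tB'(x_+)B'(x_-)\}$, which proves (3). On $\{T\le0\}$, conditioning on $T$ fixes $R$, and $r_\pm^2=R^2(1\pm w)/2$. At $\mu=0$, the variable $(1+W)/2$ is then $\mathrm{Beta}(d/2,d/2)$.

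In both cases, the conditional density of $W$ under any parameter is proportional to

$$
q_T(w)\,\frac{g(\mu_+r_+)\,g(\mu_-r_-)}{g(\hat\mu r_+)\,g(\hat\mu r_-)} . \tag{S2}
$$

Under the null, write this as a constant times $q_T(w)e^{\Lambda(w)}$, with $\Lambda(0)=0$. Both $q_T$ and $\Lambda$ are even.

**Part (a), sufficiency.** Let $T=t^2>0$ and $c=\mu/t$. For $x=B^{-1}(b)$, define

$$
\psi(b)=\log g(cx)-\log g(x),\qquad b_c=B(cx).
$$

Then $\Lambda(w)=\psi(b_+)+\psi(b_-)-2\psi(t^2)$. Using $d\log x/db=1/V(b)$ and $db_c/db=V(b_c)/V(b)$, we find

$$
\psi'(b)=\frac{b_c-b}{V(b)},\qquad
\psi''(b)=\frac{V(b_c)-V(b)-V'(b)(b_c-b)}{V(b)^2}. \tag{S3}
$$

For $d\ge3$, concavity of $V$ gives $\psi''\le0$, whether $\mu$ is above or below $t$. Hence $\Lambda$ is nonincreasing in $|w|$. For $T\le0$ the same conclusion holds, because $s\mapsto\log g(\mu\sqrt s)=\sum_i\log(1+\mu^2s/z_i^2)$ is concave.

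It follows that $|W|$ is conditionally stochastically smaller under $\mu$ than under $q_T$. Since $p$ is decreasing in $|W|$ and uniform under $q_T$, it is conditionally super-uniform.

**Part (a), necessity.** For $d=1$, $B(x)=x\tanh x$ has $B''<0$ at large $x$. For $d=2$, the standard Bessel expansion gives $B(x)=x-\frac12-\frac1{8x}+O(x^{-2})$. A convex function tending to zero at infinity is nonnegative, so $B(x)-x+\frac12$ is not convex. In both cases $B''<0$ on some interval.

Take $t^2=B(x_0)$ with $x_0$ in that interval. Then $\chi(w)=r_++r_-$ is even and has $\chi''(0)>0$. Choose $w_0>0$ with $\max_{|w|\le w_0}\chi(w)<\sup_w\chi(w)$.

As $\mu\to\infty$, $\log g(\mu r)=\mu r+o(\mu)$ uniformly for bounded $r$. By (S2), the conditional probability of $\{|W|\le w_0\}$ tends to zero. Thus $\mathbb P_\mu(p\le u\mid T=t^2)\to1$ for some rational $u<1$. This holds for an interval of $t$. By countability, some rational $u$ and integer $\mu$ violate the inequality in (a) with positive probability.

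From now on, $d\ge3$.

**Part (b).** Suppose $\mu_+\le\mu_-$. Relative to the null $(\mu_+,\mu_+)$, the conditional likelihood ratio is proportional to $g(\mu_-r_-)/g(\mu_+r_-)$. It is nondecreasing in $r_-$, since $B$ is increasing, and therefore nonincreasing in $w$. Given $T$, the event $\{p\le u,\ W>0\}$ is an upper interval in $W$. Its probability is at most its probability under that null, which is at most $u/2$ by (a) and symmetry. The other sign is symmetric.

**Part (c).** If $T\le0$, then $q_T$ is the law of one coordinate of a uniform point on the unit sphere in $\mathbb R^{d+1}$. The spherical cap bound gives $p\le2e^{-(d+1)W^2/2}$ (Ball, 1997, Lemma 2.2). Since $|W|\ge\sqrt2|D|/R\ge|D|/\sqrt d$, the claim follows.

Now let $T=t^2>0$, and by symmetry take $w>0$. Set $x_0=B^{-1}(t^2)$, $r_0=x_0/t$ and $s_\pm=|r_\pm-r_0|$. Convexity of $B$ gives $s_+\le s_-\le r_0$ and $x_0\le x_+\le2x_0$. Under $q_T$, the density of $s_-$ is proportional to

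$$
f_t(r_+)f_t(r_-)\,\frac{\iota(x_+)+\iota(x_-)}{B'(x_+)} .
$$

Because $B'(x_0)\le B'(x_+)\le2B'(x_0)$, the last factor lies between $1/2$ and $17$ times $\iota(x_0)/B'(x_0)$.

Let $\phi=\log f_t$. Then $\phi'(r)=\{d-1+B(tr)\}/r-r$, and Lemma S1(i) gives

$$
-1-\frac{d-1}{r^2}\le\phi''(r)=-1-\frac{d-1+B(tr)-v(tr)}{r^2}\le-1 .
$$

By (S1), $r_0^2=t^2+d-2+v(x_0)/B(x_0)$, and the last ratio lies in $[1,2]$. Therefore $r_0^2\ge d-1$ and $-1/r_0\le\phi'(r_0)\le0$. In particular, $0\le\phi'(r_0)(s_+-s_-)\le1$. Taylor's theorem yields

$$
\phi(r_+)+\phi(r_-)-2\phi(r_0)\le1-\frac{s_+^2+s_-^2}2\le1-\frac{D^2}2 ,
$$

where $D=(s_++s_-)/\sqrt2$.

For $s_-\le1/2$, we have $r_-\ge r_0/2$, so $\phi''\ge-5$ on $[r_-,r_+]$. The left side of the last display is then at least $-5/4$. After normalization, the density of $s_-$ is consequently at most $Ce^{-D^2/2}$. Since $dD/ds_-\ge1/\sqrt2$, the density of $|D|$ under $q_T$ obeys the same bound. Integration proves (c), and also shows that $D^2$ has mean at most $C$ under $q_T$.

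**Part (d).** Put $\lambda=d+\mu^2=d+\|\theta\|^2/2$. We first establish

$$
\int w^2q_T(w)\,dw\le\frac C{d+\hat\mu^2},\qquad \mathbb E(\hat\mu^2-\mu^2)^2\le C\lambda . \tag{S4}
$$

For $T\le0$, the integral equals $1/(d+1)$. For $T=t^2>0$, adding (S1) at $x_+$ and $x_-$ gives

$$
\frac{R^2}2=t^2(1+W^2)+d-2+\frac{V(b_+)+V(b_-)}{2t^2},
$$

with the last term in $[1,2]$. Since $B(x)/x^2$ decreases, $|W|\le|r_+^2-r_-^2|/R^2\le2|D|/R$. Thus $W^2\le2D^2/(t^2+d-1)$, and the first bound in (S4) follows from the proof of (c).

The same identity shows that $|\hat\mu^2-(R^2/2-d)_+|\le1+2D^2$, which is also true when $T\le0$. Under the null, $R^2/2-d$ has mean $\mu^2$ and variance $d+2\mu^2$. Moreover, $D$ is a centered, 1-Lipschitz function of $Z$, so $\mathbb ED^4\le C$. This proves the second bound.

Let $\mathcal E=\{|\hat\mu^2-\mu^2|\le\lambda/2\}$. By (S4), $\mathbb P(\mathcal E^c)\le C/\lambda$. On $\mathcal E$, we have $d+\min(\hat\mu^2,\mu^2)\ge\lambda/2$, and we claim that

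$$
0\le-\Lambda(w)\le C\lambda^{-1}(\hat\mu^2-\mu^2)^2w^2\qquad\text{for }|w|\le1/2 . \tag{S5}
$$

For $T=t^2>0$, take $b\in[t^2/2,3t^2/2]$. The value $b_c$ lies between $b$ and $c^2b$, so both $b$ and $b_c$ are at least $\min(t^2,\mu^2)/2$. Lemma S1(ii), (S3) and $V(b)\ge b$ give $|\psi''(b)|\le C(c^2-1)^2/\lambda$. This implies (S5).

For $T\le0$, the product formula for $g$ gives

$$
-\Lambda(w)\le\mu^4(R^2/2)^2w^2\sum_iz_i^{-4}\le C\mu^4w^2/d .
$$

Here $\lambda\le2d$ on $\mathcal E$, so (S5) holds again.

Since $\Lambda\le0$, the normalized conditional density of $W$ is at least $e^\Lambda q_T$. Its total variation distance from $q_T$ is therefore at most $\int(1-e^\Lambda)q_T$. On $\mathcal E$, splitting at $|w|=1/2$ and using (S4) and (S5) bounds this by

$$
\left\{4+C\frac{(\hat\mu^2-\mu^2)^2}\lambda\right\}\int w^2q_T
\le\frac C\lambda\left\{1+\frac{(\hat\mu^2-\mu^2)^2}\lambda\right\}.
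$$

Taking expectations and adding $\mathbb P(\mathcal E^c)$ gives $C/\lambda$. Under $q_T$, the p-value is uniform for every $T$, which proves (d). ∎

## S3. Proof of Theorem 2

Given $T_1,\dots,T_J$, the groups remain independent, and group $j$ has its conditional law given $T_j$. Theorem 1(a) proves the statement about general Stage 2 procedures.

For Algorithm 1, we use the standard leave-one-out argument. For a retained group $j$, let $K_j\ge1$ be the number of rejections after replacing $p_j$ by zero. If $j$ is rejected, then $K=K_j$. Let $\mathcal F_j$ be the event that $H_{0j}$ is true or that $W_j$ has the wrong sign. The proportion of errors among the rejections is at most

$$
\sum_{j:\,\omega_j>0}\frac{\mathbb I(p_j\le\alpha\omega_jK_j,\ \mathcal F_j)}{K_j}. \tag{S6}
$$

Conditionally on all screening statistics and on the other groups, $\omega_j$ and $K_j$ are fixed. By Theorem 1(a) and (b), the $j$-th term has conditional expectation at most $\alpha\omega_j$. Summing proves the result. ∎

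## S4. Proof of Theorem 4

Write $L=\log J$ and $\bar r=(r_++r_-)/2$, so that $\bar r^2+D^2/2=R^2/2$. We have

$$
\bar r^2-d\le T\le\bar r^2 . \tag{S7}
$$

For $T\le0$, this follows from the definition of $T$. For $T=t^2>0$, the upper bound follows from $B(x)\le x$. For the lower bound, convexity gives $B(t\bar r)\le t^2$. Combining this with $x^2\le dB+B^2$ from (S1) gives $t^2\bar r^2\le dt^2+t^4$.

**Part (a).** If $\theta_i=0$, then $\bar r_i$ is $2^{-1/2}$-Lipschitz in $Z_i$ and has mean at most $\sqrt d$. Gaussian concentration gives $\mathbb P(\bar r_i\ge\sqrt d+u)\le e^{-u^2}$. By (S7), $T_i\ge T_j$ implies $\bar r_i\ge\bar r_j-\sqrt d$. Hence, for nonnull $j$,

$$
\mathbb E(\mathrm{rank}_j\mid Z_j)\le k+m+J\exp\{-(\bar r_j-2\sqrt d)_+^2\}.
$$

The event $\mathcal E_j=\{\|Z_j-\theta_j\|\le(dL)^{1/4}\}$ has probability at least $1-2\sqrt{d/L}\to1$. On it, $D_j^2/2\ge\{a_1-o(1)\}L$ and $R_j^2/2\ge\{a_0-o(1)\}L$. The triangle inequality gives

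$$
\{D_j^2/2+(\bar r_j-2\sqrt d)_+^2\}^{1/2}\ge R_j/\sqrt2-2\sqrt d .
$$

Together with Theorem 1(c), this yields, uniformly over $\mathcal C_J$,

$$
\mathbb E(p_j\,\mathrm{rank}_j;\ \mathcal E_j)\le J^{\gamma-a_1+o(1)}+J^{1-a_0+o(1)}=o(k/H_J).
$$

Let $S$ count the nonnull groups with $p_j\le\alpha\omega_jk/2$. Markov's inequality gives $\mathbb ES/k\to1$, so $S\ge k/2$ with probability tending to one. On that event $K\ge S$, and all $S$ groups are rejected.

**Part (b).** We use a block prior of the kind standard in multiple-testing lower bounds; see Abraham et al. (2024). Let $e_1$ be a unit vector and put

$$
\theta^*=\big(\sqrt{2(a_0-a_1)L}\,e_1,\ \sqrt{2a_1L}\,e_1\big),\qquad
\theta^\dagger=\big(\sqrt{2(a_0-a_1)L}\,e_1,\ 0\big).
$$

Then $\|\theta^*\|^2=2a_0L$, and $\theta^\dagger$ is a nearest null point, at squared distance $2a_1L$.

If $a_0<1-\kappa$, set $\theta^0=0$ and $Q=\lfloor J/k\rfloor$. Otherwise, set $\theta^0=\theta^\dagger$ and $Q=\lfloor m/k\rfloor$. In either case $\tau=\|\theta^*-\theta^0\|\to\infty$ and $\limsup\tau^2/(2\log Q)<1$.

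Form $k$ disjoint sets of $Q$ groups. Independently in each set, assign $\theta^*$ to one uniformly chosen group and $\theta^0$ to the rest. All remaining groups receive zero. Every resulting configuration belongs to $\mathcal C_J$.

Within a set, the posterior signal probability $\xi_i$ is proportional to $e^{\tau X_i}$, where $X_i=(Z_i-\theta^0)^\top(\theta^*-\theta^0)/\tau$. The true signal has $X_i=\tau+O_p(1)$, whereas the largest of the others is $\sqrt{2\log Q}+o_p(1)$. The posterior probability of the true signal thus tends to zero in probability. For fixed $\varepsilon>0$, it follows that $S_\varepsilon=\sum_i\xi_i\mathbb I(\xi_i>\varepsilon)$ has mean $o(k)$.

A procedure making $K$ rejections has at most $\varepsilon K+S_\varepsilon$ true discoveries in posterior expectation. If $K\le\sqrt\varepsilon k$, it finds at most a fraction $\sqrt\varepsilon$ of the signals. Otherwise, its posterior expected false discovery proportion is at least $1-\varepsilon-S_\varepsilon/(\sqrt\varepsilon k)$. Averaging over the data and the prior,

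$$
\text{power}\le\mathrm{FDR}+\sqrt\varepsilon+\varepsilon+o(1).
$$

Letting $\varepsilon\downarrow0$ proves (b).

**Part (c).** Take $k$ groups at $\theta^*$ and the rest at zero. Each p-value is valid at $\theta^\dagger$, so the Neyman–Pearson lemma gives

$$
\mathbb P_{\theta^*}(p_j\le u)\le\Phi\{\Phi^{-1}(u)+\sqrt{2a_1L}\}.
$$

For $u=\alpha kL/J$ and $a_1<1-\kappa$, this tends to zero. BH controls the FDR here, so it makes more than $kL$ rejections with probability at most $\alpha/(1-1/L)$. On the complementary event, every rejected p-value is at most $u$. The power is therefore at most $\alpha+o(1)$. ∎

## S5. Proof of Theorem 5

Fix a null group $j$ and suppress its index. An invertible linear change of its mediators multiplies $Z_1$ and $Z_2$ by the same orthogonal matrix. It also preserves $\delta^\top\beta$ and $\beta^\top\Sigma\beta$. We may therefore assume $\Sigma=I$. Write $\tau^2=\sigma^2+\|\beta\|^2$ and $\rho_j=\|\beta\|/\tau$. Let $e=\beta/\|\beta\|$, or any unit vector if $\beta=0$.

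**The law of one group given the others.** Let $\mathbf U$ be an $n\times N$ matrix whose columns form an orthonormal basis for the orthogonal complement of the design. Define

$$
F=\mathbf U^\top\mathbf M_j,\qquad \mathbf u=F\beta+\mathbf U^\top\epsilon_Y,\qquad y=\mathbf U^\top\mathbf y .
$$

The entries of $F$ are independent standard normals. The unit vector $y$ is a function of $\mathbf u$ and the other groups' data $\mathbf M_{-j}$. Furthermore,

$$
G_1:=\mathbf M_j^\top\mathbf a\sim N(c_1\delta,I),\qquad G_2:=\mathbf M_j^\top\mathbf y=F^\top y,\qquad \hat\Sigma=\frac{F^\top(I-yy^\top)F}{N-1},
$$

where $c_1$ depends only on the design. The vector $G_1$ is independent of $(F,\mathbf u,\mathbf M_{-j})$.

Given $(\mathbf u,\mathbf M_{-j})$, the rows of $F$ are independent Gaussians with means $u_i\beta/\tau^2$ and covariance $\Omega=I-\rho_j^2ee^\top$. Hence $G_2$ and $\hat\Sigma$ are conditionally independent. Given $\mathcal G=\sigma(\mathbf u,\mathbf M_{-j},\hat\Sigma)$, the vectors $G_1$ and $G_2$ are therefore independent, with

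$$
G_1\sim N(c_1\delta,I),\qquad G_2\sim N(c_2e,\Omega),\qquad c_2=\rho_j\,\mathbf u^\top y/\tau .
$$

All other groups' statistics are $\mathcal G$-measurable.

**Comparison with the summary model.** Outside a $\mathcal G$-measurable event of probability at most $Ce^{-\ell}$,

$$
|c_2|\le C\rho\sqrt N,\qquad \|\hat\Sigma-I\|\le C\big(\rho^2+\sqrt{\ell/N}\big),\qquad \|(I-ee^\top)\hat\Sigma e\|\le C\sqrt{\ell/N}. \tag{S8}
$$

We verify these bounds in turn, noting that $\eta\le c_0$ ensures $\ell\le N$.

- The first follows from $\mathbf u/\tau\sim N(0,I_N)$.
- For the second, write $(N-1)\hat\Sigma=F^\top F-G_2G_2^\top$. With probability at least $1-Ce^{-\ell}$, we have $\|F^\top F/N-I\|\le C\sqrt{\ell/N}$ (Vershynin, 2018, Theorem 4.6.1) and $\|G_2\|^2\le C(\rho^2N+\ell)$.
- For the third, $F(I-ee^\top)$ is independent of $(Fe,y)$. Given the latter, the vector in question is centered Gaussian with covariance at most $\|Fe\|^2I/(N-1)^2$. The usual chi-square tail bound applies.

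Assume (S8). Conditionally on $\mathcal G$, the statistic $Z$ has law $P=N(\theta',\Xi)$, where

$$
\theta'=\big(c_1\hat\Sigma^{-1/2}\delta,\ c_2\hat\Sigma^{-1/2}e\big),\qquad \|\Xi-I\|\le C\big(\rho^2+\sqrt{\ell/N}\big).
$$

Put $\lambda=e^\top\hat\Sigma e$ and

$$
\theta=\big(c_1\hat\Sigma^{-1/2}\delta,\ c_2\hat\Sigma^{1/2}e/\lambda\big).
$$

This point is null, because $c_2\delta^\top e=0$. By (S8), for $c_0$ small enough,

$$
\|\theta-\theta'\|=\frac{|c_2|}\lambda\,\big\|\hat\Sigma^{-1/2}(I-ee^\top)\hat\Sigma e\big\|\le C\rho\sqrt\ell .
$$

Let $P_0=N(\theta,I)$. A ball of radius $C\sqrt\ell$ around $\theta$ has probability at least $1-e^{-\ell}$ under both $P$ and $P_0$. On this ball, the Gaussian density formula gives

$$
\left|\log\frac{dP}{dP_0}\right|\le C\big(\ell\,\|\Xi-I\|+\sqrt\ell\,\|\theta-\theta'\|\big)\le C\eta .
$$

For every measurable $\varphi$ with values in $[0,1]$, it follows that

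$$
\mathbb E_P\varphi\le e^{C\eta}\,\mathbb E_{P_0}\varphi+e^{-\ell}, \tag{S9}
$$

and likewise with $P$ and $P_0$ interchanged.

**The FDR bound.** Given $\mathcal G$, both $\omega_j$ and $K_j$ are functions of $T_j$. Let $\varphi_j\in[0,1]$ be the $j$-th term of (S6), taken to be zero if $\omega_j=0$. Theorem 1(a) gives $\mathbb E_{P_0}\varphi_j\le\alpha\,\mathbb E_{P_0}\omega_j$. Applying (S9) to $\varphi_j$, and its reverse to $\omega_j$, yields

$$
\mathbb E(\varphi_j\mid\mathcal G)\le\alpha e^{C\eta}\,\mathbb E(\omega_j\mid\mathcal G)+Ce^{-\ell}
$$

whenever (S8) holds. Take expectations, add the probability that (S8) fails, and sum over null groups. Since $\sum_j\omega_j\le1$ and $Je^{-\ell}\le1/N$, the FDR is at most $\alpha e^{C\eta}+C/N$. ∎
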